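# CONNECTEDNESS AND CONTRACTIBILITY OF THE COINCIDENCE SET OF A CONVEX FUNCTION AND ITS LIPSCHITZ REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract.

Let $f$ be a proper lower-semicontinuous convex function on a Banach space, and let $r$ lie strictly above the threshold at which $f\nabla r\|.\|$ becomes finite. We show that the set where these two functions agree is connected for all such $f$ and $r$ if and only if the space is reflexive. It is always contractible (equivalently, always simply connected) if and only if, in addition, each unit vector is a denting point of the ball or has a neighborhood on which the norm is linear.

## 0. Purpose and scope.

Let $E$ be a real Banach space and let $\Gamma_0(E)$ be the class of proper lower-semicontinuous (l.s.c.) convex functions on $E$. In his study of the approximate subdifferential, Hiriart-Urruty [10] replaced $f\in\Gamma_0(E)$ by the infimal convolution

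$$f_r(x)=\inf_{w\in E}\{f(w)+r\|w-x\|\},\qquad r>0 .$$

This function is finite and Lipschitz as soon as $r$ exceeds

$$\rho(f)=\inf\{r>0\mid f_r>-\infty\}=\operatorname{dist}(0,\operatorname{dom}f^*),$$

a threshold which is zero when $f$ is bounded below. His Lipschitz estimate for the truncated $\varepsilon$-subdifferential holds on the *coincidence set*

$$C_r(f)=\{x\mid f_r(x)=f(x)\}=\{x\mid \partial f(x)\cap rB^*\neq\emptyset\},\tag{0.1}$$

where $B^*$ is the dual unit ball [10, Proposition 2.3 and Theorem 3.3]. Thus $C_r(f)$ consists of the points which pass the stopping test "some subgradient has norm at most $r$". These are also the points which satisfy the non-strict inequality of Ekeland's principle [6].

Unlike the set of approximate minimizers, $C_r(f)$ need not be convex. Remark 1 of [10] records that it is weakly compact and connected under an inf-compactness condition on $f$. We ask how much of the topology of a convex set it retains in general: *is it connected, and is it contractible?* For $r>\rho(f)$, both questions have a complete answer in terms of $E$.

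(A) The sets $C_r(f)$ are all connected if and only if $E$ is reflexive, and they are then arcwise connected for the norm topology. In every nonreflexive space, one of them is the union of a closed convex set and an isolated point (Theorem 2.1).

(B) They are all contractible if and only if they are all simply connected. This happens exactly when $E$ is reflexive and every point of the unit sphere is either *denting* or *flat*, the latter meaning that the norm is linear near the point. An equivalent condition is that every nonempty closed convex set admit a continuous nearest point map (Theorem 3.5).

So contractibility holds in $L^p$ for $1<p<\infty$ and in every normed plane, whereas simple connectedness can fail for every polyhedral norm on $\mathbf R^3$. The restriction $r>\rho(f)$ cannot be dropped (Example 1).

The closest earlier results that we know of are of three kinds.

De Bernardi and Veselý [5], [17], [4] obtained connectedness and contractibility theorems for support points and for the whole domain of $\partial f$, that is, for the union of all the $C_r(f)$. Our Proposition 1.2 is a form of the parametric variational principle of Georgiev [9] and Veselý [17], and its proof is the iteration of Borwein and Preiss [1]. Such a principle always increases the norm of the subgradient a little. It therefore does not settle what happens at a fixed level $r$, and this is where the geometry of $E$ enters.

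In vector optimization, connectedness and contractibility of efficient sets have been studied at length, usually in finite dimension or under compactness assumptions; see [15], [12]. The relation with $C_r(f)$ is indicated in our last remark.

Finally, continuity of metric projections onto convex sets was related to the geometry of the sphere by Fan and Glicksberg [7], Oshman [14] and Vlasov [18]. The equivalence between the geometric condition in (B) and the existence of continuous nearest point maps belongs to that circle of ideas, and we claim no priority for it. Our contribution is that this condition decides the homotopy type of coincidence sets.

Part I shows how to choose coincidence points continuously when a small increase of $r$ is allowed. Part II treats connectedness and Part III contractibility. Standard facts of convex analysis are used without comment.

## I. Continuous choice of coincidence points.

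We write $B$ and $S$ for the closed unit ball and the unit sphere of $E$. Topological terms refer to the norm unless otherwise stated. In this Part, $f\in\Gamma_0(E)$ and $E$ is arbitrary.

For $s>\rho(f)$, the function $f_s$ is convex and $s$-Lipschitz [10, Proposition 2.1], and

$$f(w)\ge f_s(0)-s\|w\|\quad\text{for all }w\in E.\tag{1.1}$$

A point $x$ lies in $C_r(f)$ if and only if $f(x)\le f(w)+r\|w-x\|$ for all $w$. In particular, *if $g$ is $r$-Lipschitz, every minimizer of $f+g$ lies in $C_r(f)$.*

The first proposition allows us to build examples in a subspace and with infinite values.

**PROPOSITION 1.1.** *Let $E_0$ be a closed subspace of $E$ and let $f\in\Gamma_0(E_0)$ be bounded below. There is a convex Lipschitz function $g$ on $E$, bounded below, with $C_1(g)=C_1(f)$.*

PROOF. Extend $f$ by $+\infty$, which does not change $C_1(f)$, and put $g=f_2$. Since $g_1=f_1\le g\le f$, we have $C_1(f)\subset C_1(g)$. Conversely, let $g(x)=f_1(x)$ and choose $w_n$ with $f(w_n)+2\|w_n-x\|\to f_1(x)$. As $f(w_n)+\|w_n-x\|\ge f_1(x)$, we get $w_n\to x$. Lower semicontinuity gives $f(x)\le f_1(x)$. ∎

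**PROPOSITION 1.2.** *Let $Y$ be a metric space. Let $a_i:Y\to E$ and $c_i:Y\to[0,\infty[$ $(1\le i\le N)$ and $\alpha,\beta:Y\to\,]0,\infty[$ be continuous, with $c=\sum_i c_i>\rho(f)$ on $Y$. Set*

$$\Phi_y(w)=f(w)+\sum_i c_i(y)\|w-a_i(y)\| .$$

*Then there is a continuous $h:Y\to E$ such that, for all $y$,*

$$\Phi_y(h(y))\le\inf\Phi_y+\alpha(y)\quad\text{and}\quad h(y)\in C_{c(y)+\beta(y)}(f).$$

PROOF. The function $\mu(y)=\inf\Phi_y$ is finite and continuous. Indeed, by (1.1), for $y$ near $y_0$ the infimum may be taken over a fixed ball, and on that ball $\sum_i c_i(y)\|.-a_i(y)\|$ converges uniformly as $y\to y_0$.

Consequently, an inequality $\Phi_y(w)<\mu(y)+\alpha(y)$ with $w$ fixed persists in a neighborhood of $y$. A partition of unity and the convexity of $\Phi_y$ then give a continuous map with the first required property.

To obtain the second one as well, we iterate, omitting $y$ from the notation. For $j\ge0$, put $\beta_j=2^{-j-1}\beta$ and $\alpha_j=4^{-j-1}\min(\alpha,\beta)$. Start from $\Phi^0=\Phi$. Given $\Phi^j$, with infimum $\mu_j$, choose a continuous $h_j$ with $\Phi^j(h_j)\le\mu_j+\alpha_j$, and set

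$$\Phi^{j+1}=\Phi^j+\beta_j\|.-h_j\| .$$

This is again a function of the form considered. We have $\mu_j\le\mu_{j+1}\le\mu_j+\alpha_j$, and hence

$$\beta_j\|h_{j+1}-h_j\|=\Phi^{j+1}(h_{j+1})-\Phi^j(h_{j+1})\le\mu_{j+1}+\alpha_{j+1}-\mu_j\le2\alpha_j .$$

So $\|h_{j+1}-h_j\|\le2^{-j}$, and $h_j$ converges uniformly to a continuous map $h$. Also, $\mu_j$ increases to a limit $\mu_\infty\le\mu+\alpha$. For every $i$,

$$\Phi^i(h)\le\liminf_j\Phi^i(h_j)\le\liminf_j\Phi^j(h_j)=\mu_\infty .$$

Thus $\Phi(h)\le\mu+\alpha$, and $h$ minimizes $\sup_j\Phi^j$. The latter function is the sum of $f$ and a finite $(c+\beta)$-Lipschitz function. ∎

Taking for $Y$ a single point, we see that $C_r(f)\ne\emptyset$ for $r>\rho(f)$. For such an $r$, put

$$I=\,]\rho(f),r[\,,\qquad U_r(f)=\bigcup_{s\in I}C_s(f)\subset C_r(f).$$

**PROPOSITION 1.3.** *Let $r>\rho(f)$. There is a continuous $G:E\times I\to U_r(f)$ such that $G(a,s)=a$ whenever $a\in C_s(f)$.*

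PROOF. The set $Z=\{(a,s)\mid a\in C_s(f)\}$ is nonempty and closed in $E\times I$. Put $G(a,s)=a$ on $Z$. Off $Z$, let $G$ be given by Proposition 1.2 with

$$\Phi_{(a,s)}=f+s'\|.-a\|,\quad s'=\frac{2s+r}3,\quad \beta=\frac{r-s}3,\quad\alpha=\operatorname{dist}((a,s),Z).$$

Since $s'+\beta<r$, the values of $G$ lie in $U_r(f)$.

Let $(a_n,s_n)\notin Z$ tend to $(a,s)\in Z$, and write $g_n=G(a_n,s_n)$. Then

$$f(a)-s\|g_n-a\|+s_n'\|g_n-a_n\|\le f(g_n)+s_n'\|g_n-a_n\|\le f(a)+o(1).$$

As $s'_n\to s'>s$, this forces $g_n\to a$. So $G$ is continuous. ∎

**COROLLARY 1.4.** *For $r>\rho(f)$, the set $U_r(f)$ is arcwise connected. If $E$ is separable, $C_r(f)$ is connected for all but countably many $r>\rho(f)$.*

PROOF. The map $G$ sends the convex set $E\times I$ onto $U_r(f)$. This proves the first assertion, and shows that $C_r(f)$ is connected whenever $U_r(f)$ is dense in it. If it is not dense, then $r=\inf\{s>0\mid C_s(f)\cap V\ne\emptyset\}$ for some member $V$ of a fixed countable base of $E$. ∎

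## II. Connectedness of the coincidence set.

Exceptional values of $r$ occur precisely in the nonreflexive spaces, whatever the norm.

**THEOREM 2.1.** *For a Banach space $E$, the following are equivalent:*

(i) *$E$ is reflexive;*

(ii) *$C_r(f)$ is arcwise connected for all $f\in\Gamma_0(E)$ and all $r>\rho(f)$;*

(iii) *$C_1(f)$ is weakly connected for every convex Lipschitz $f$ which is bounded below.*

PROOF. (i) ⇒ (ii). By Corollary 1.4, it is enough to join a given $x\in C_r(f)$ to $U_r(f)$. The set

$$A=\{z\mid f(z)+r\|z-x\|\le f(x)\}$$

consists of the minimizers of $f+r\|.-x\|$. It is therefore a closed convex subset of $C_r(f)$ containing $x$, and it is bounded by (1.1). Let $z$ minimize $f$ on $A$. Then $[x,z]\subset C_r(f)$, and

$$f(w)+r\|w-z\|\le f(z)\quad\text{implies}\quad w=z,\tag{2.1}$$

because such a $w$ belongs to $A$.

Apply Proposition 1.2 with $Y=I$, $\Phi_s=f+s\|.-z\|$ and $\alpha=\beta=(r-s)/2$. We obtain a continuous $h:I\to U_r(f)$ with

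$$f(h(s))+s\|h(s)-z\|\le f(z)+(r-s)/2.\tag{2.2}$$

Let $s_n\to r$. The sequence $h(s_n)$ is bounded by (1.1). By (2.1) and (2.2), each of its weakly convergent subsequences has limit $z$. So $h(s_n)\to z$ weakly, and $\liminf f(h(s_n))\ge f(z)$. Now (2.2) gives $\|h(s_n)-z\|\to0$. Setting $h(r)=z$, we get the required path.

(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). Let $E$ be nonreflexive. It has a separable nonreflexive closed subspace, so by Proposition 1.1 we may assume $E$ separable. By the Bishop–Phelps theorem, the elements of $E^{**}$ which attain their norm are dense. Hence there are $x^{**}\in E^{**}\setminus E$ and $p\in E^*$ with

$$\|x^{**}\|=\|p\|=\langle x^{**},p\rangle=1 .$$

Each nonzero $x\in E$ is linearly independent of $x^{**}$. So the open half-spaces $\{x\mid\langle a,x\rangle>0\}$, where $a\in E^*$ and $\langle x^{**},a\rangle>0$, cover $E\setminus\{0\}$. Take a countable subcover, given by $a_1,a_2,\dots$, and rescale so that $\|a_j\|\le1/(2j)$. Define

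$$\varphi(x)=\sup_j\langle a_j,x\rangle,\qquad f=\max(p+\varphi,-1),\qquad D=\{p+\varphi\le-1\}.$$

We have $0<\varphi(x)\le\|x\|/2$ for $x\neq0$. Thus $D$ is nonempty, it is the set of minimizers of $f$, and $p\le-1$ on $D$. Moreover $p\in\partial f(0)$. Hence $D\cup\{0\}\subset C_1(f)$.

Let $x\notin D\cup\{0\}$. Since $\varphi(x)>0$ and $a_j\to0$, the function $f$ is, near $x$, the maximum of finitely many of the $p+a_j$. Every $x^*\in\partial f(x)$ is a convex combination of these, so $\|x^*\|\ge\langle x^{**},x^*\rangle>1$. By (0.1),

$$C_1(f)=D\cup\{0\},$$

and $p$ disconnects this set. ∎

**EXAMPLE 1.** At the level $r=\rho(f)$, connectedness may fail even in the plane. We adapt an example from [16, §23]. Give $\mathbf R^2$ the $\ell^1$-norm, and let

$$f^*(p_1,p_2)=\max\{1-\sqrt{p_1-1},\,2|p_2|\}\ \text{ if }p_1\ge1,\qquad +\infty\ \text{ otherwise}.$$

Then $\rho(f)=1$. The set $\partial f^*(1,p_2)$ is empty for $|p_2|<1/2$, and equals $]-\infty,0]\times\{2\operatorname{sign}p_2\}$ otherwise. Therefore $C_1(f)=\partial f^*(B^*)$ consists of two parallel half-lines.

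## III. Contractibility of the coincidence set.

Call $u\in S$ *flat* if the norm agrees with a continuous linear functional on a neighborhood of $u$. In a reflexive space, $u\in S$ is a *denting* point of $B$ if and only if it is extreme and every sequence in $B$ which converges weakly to $u$ converges in norm. (This is the theorem of [11]; sequences suffice because $B$ is weakly compact.) Only this description of denting points will be used. Consider the condition

(H) *$E$ is reflexive, and every point of $S$ is flat or denting.*

In a Hilbert space, the proximal mappings are continuous and do not increase the least norm of a subgradient [2]. We start from the same idea, but here these mappings are multivalued. We shall follow them exactly only while $f$ decreases at the full rate $r$, and use Proposition 1.2 elsewhere.

Let $E$ be reflexive, $f\in\Gamma_0(E)$, $\rho(f)<1$ and $C=C_1(f)$. For $y=(x,t)$ with $x\in C$ and $t>0$, let $P(y)$ be the set of minimizers of

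$$f+\frac1{2t}\|.-x\|^2 .$$

It is nonempty, closed and convex. By strict convexity of the square, $\|x-z\|$ is constant for $z\in P(y)$, and hence so is $f(z)$. Write $\|x-z\|=t\sigma(y)$. For each $z\in P(y)$, the optimality condition provides

$$z^*\in\partial f(z)\quad\text{with}\quad\|z^*\|=\sigma(y),\quad\langle z^*,x-z\rangle=\sigma(y)\|x-z\|.\tag{3.1}$$

Consequently,

$$\text{each } z\in P(y)\text{ minimizes }f+\sigma(y)\|.-x\|.\tag{3.2}$$

Denote this minimum value by $\nu(y)$. Its finiteness gives $\sigma(y)\ge\rho(f)$. Also $\sigma(y)\le1$, because

$$f(z)+\sigma(y)\|z-x\|\le f(x)\le f(z)+\|z-x\| .$$

Let $y_n=(x_n,t_n)\to y$ with $t>0$, and let $z_n\in P(y_n)$. The sequence $z_n$ is bounded. Suppose that a subsequence converges weakly to $\bar z$. Along it, for every $w$,

$$\limsup\Big[f(z_n)+\frac{\|z_n-x_n\|^2}{2t_n}\Big]\le f(w)+\frac{\|w-x\|^2}{2t}.$$

Weak lower semicontinuity gives $\bar z\in P(y)$. The choice $w=\bar z$ then shows that each of the two terms converges to its value at the limit. Thus

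$$\sigma\text{ is continuous, and all weak subsequential limits of }z_n\text{ lie in }P(y).\tag{3.3}$$

Finally, put $P(x,0)=\{x\}$ and $Y=C\times[0,\infty[$, and let

$$R=\{(x,t)\in Y\mid t=0,\ \text{ or }\ t>0\text{ and }\sigma(x,t)=1\}.$$

The set $R$ is closed. By (3.2), $P(y)\subset C$ for $y\in R$.

**LEMMA 3.1.** *Assume* (H). *Let $y_n=(x_n,t_n)\in Y$ tend to $y=(x,t)\in R$, where $t>0$, and write $\sigma_n=\sigma(y_n)$. Let $z\in P(y)$ and $\eta>0$. For all large $n$, there is $w_n$ with $\|w_n-z\|\le\eta$ and*

$$f(w_n)+\sigma_n\|w_n-x_n\|\le\nu(y_n)+(1-\sigma_n)\eta.\tag{3.4}$$

*If all the $y_n$ belong to $R$, one can take $w_n\in P(y_n)$.*

PROOF. Choose $z_n\in P(y_n)$. Suppose first that $P(y)=\{z\}$ and that $(x-z)/t$ is denting. By (3.3), the points $(x_n-z_n)/t_n$ of $B$ converge weakly to $(x-z)/t$. They therefore converge in norm, and $w_n=z_n$ will do.

In every other case, there is $z'\in P(y)$ with $\|z'-z\|<\eta$ and $(x-z')/t$ flat. Indeed, if $P(y)=\{z\}$, we take $z'=z$. If not, we take $z'$ interior to a segment of $P(y)$ issuing from $z$; then $(x-z')/t$ is not extreme, so it is flat by (H).

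Let $p$ be the functional which equals the norm near $x-z'$. It is the only norming functional of $x-z'$, so $p\in\partial f(z')$ by (3.1). Put

$$g=f-p,\qquad\Delta=\|.\|-p\ge0 .$$

The convex set $Q$ of minimizers of $g$ contains $z'$, and $\Delta$ vanishes near $x-z'$.

For $\bar z\in P(y)$, we have $\langle p,\bar z-z'\rangle\le f(\bar z)-f(z')=0$ and $\langle p,x-\bar z\rangle\le t=\langle p,x-z'\rangle$. So $p$ is constant on $P(y)$, and (3.3) yields $\langle p,z_n-z'\rangle\to0$. Now use the identity

$$f(w)+\sigma_n\|x_n-w\|=g(w)+\sigma_n\Delta(x_n-w)+(1-\sigma_n)\langle p,w\rangle+\sigma_n\langle p,x_n\rangle.\tag{3.5}$$

For large $n$, the point $z'$ minimizes each of the first two terms on the right. Comparing $w=z'$ with $w=z_n$, we obtain (3.4) with $w_n=z'$.

Suppose now that $\sigma_n=1$ for all large $n$. Then (3.2) and (3.5) show that $z_n\in Q$ and $\Delta(x_n-z_n)=0$ for large $n$. The numbers $\langle p,z_n\rangle$ lie in the interval $p(Q)$ and tend to $\langle p,z'\rangle$. Moving from $z'$ along one of at most two fixed segments of $Q$, we find $w_n\in Q$ with $w_n\to z'$ and $\langle p,w_n\rangle=\langle p,z_n\rangle$.

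For large $n$, each of the functions $g$, $p$ and $\Delta(x_n-.)$ takes the same value at $w_n$ as at $z_n$. The same is then true of $f$ and of $\|x_n-.\|$. Hence $w_n\in P(y_n)$. ∎

**THEOREM 3.2.** *Assume* (H). *Then $C_r(f)$ is contractible for all $f\in\Gamma_0(E)$ and all $r>\rho(f)$. Moreover, every nonempty closed convex $D\subset E$ admits a continuous map $\pi:E\to D$ with $\|x-\pi(x)\|=\operatorname{dist}(x,D)$.*

PROOF. Dividing $f$ by $r$, we assume $r=1$ and keep the notation above.

The restriction of $P$ to $R$ is lower semicontinuous. For $t>0$ this is the last assertion of Lemma 3.1, and for $t=0$ it follows from $P(x,t)\subset x+tB$. As $R$ is closed, the multifunction equal to $P$ on $R$ and to $E$ on $Y\setminus R$ is also lower semicontinuous. Its values are nonempty, closed and convex. Michael's theorem [13] gives a continuous $m:Y\to E$ with $m(y)\in P(y)$ for $y\in R$.

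For $y=(x,t)\in Y\setminus R$, put $\delta(y)=(1-\sigma(y))/3>0$. Apply Proposition 1.2 on $Y\setminus R$ with

$$\Phi_y=f+\sigma(y)\|.-x\|+\delta(y)\|.-m(y)\|,\qquad\beta=\delta,\qquad\alpha=\delta\operatorname{dist}(.,R).$$

This is allowed since $\sigma+\delta>\rho(f)$. We get a continuous map $H$ with

$$H(y)\in C_{1-\delta(y)}(f)\quad\text{for }y\in Y\setminus R.\tag{3.6}$$

Put $H=m$ on $R$. Then $H$ maps $Y$ into $C$, and $H(x,0)=x$.

To prove that $H$ is continuous, let $y_n\notin R$ tend to $y=(x,t)\in R$. For every $w$,

$$\nu(y_n)+\delta(y_n)\|H(y_n)-m(y_n)\|\le\Phi_{y_n}(H(y_n))\le\Phi_{y_n}(w)+\alpha(y_n).$$

Therefore

$$\|H(y_n)-m(y_n)\|\le\frac{f(w)+\sigma_n\|w-x_n\|-\nu(y_n)}{\delta(y_n)}+\|w-m(y_n)\|+\operatorname{dist}(y_n,R).$$

If $t=0$, take $w\in P(y_n)$. The first term on the right vanishes and the other two tend to $0$. If $t>0$, take the point $w_n$ given by Lemma 3.1 for $z=m(y)$. The upper limit of the right-hand side is then at most $4\eta$, where $\eta>0$ is arbitrary. In both cases $H(y_n)\to m(y)=H(y)$.

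Next we leave $R$. Fix $s\in\,]\rho(f),1[$. If $\sigma(x,t)=1$ and $z\in P(x,t)$, then by (3.2)

$$f_s(x)\le f(z)+st\le f_1(x)-(1-s)t .$$

So the continuous function $\tau(x)=1+(f_1(x)-f_s(x))/(1-s)$ satisfies $(x,\tau(x))\notin R$ for all $x\in C$. The homotopy $H(x,\lambda\tau(x))$, $0\le\lambda\le1$, joins the identity of $C$ to the map $j(x)=H(x,\tau(x))$.

By (3.6), $j(x)\in C_{\theta(x)}(f)$, where $\theta(x)=1-\delta(x,\tau(x))$ is continuous with values in $]\rho(f),1[$. With $G$ as in Proposition 1.3, the homotopy

$$G\big((1-\lambda)j(x),\,(1-\lambda)\theta(x)+\lambda s\big)$$

joins $j$ to a constant map within $C$. Hence $C$ is contractible.

For the last assertion, take $f=\operatorname{dist}(.,D)$, so that $C=E$. Let $t=f(x)>0$ and $\lambda=\|z-x\|$. Then

$$f(z)+\lambda^2/2t\ge(t-\lambda)^++\lambda^2/2t\ge t/2,$$

with equality throughout exactly when $z$ is a nearest point to $x$ in $D$. Such points exist by reflexivity. So $(x,f(x))\in R$ for every $x$, and $\pi(x)=m(x,f(x))$ is the required map. ∎

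For the converse, we first express the failure of (H) in terms of norming functionals.

**LEMMA 3.3.** *Let $E$ be reflexive, and suppose that some point of $S$ is neither flat nor denting. After replacing $E$ by a closed subspace, one can find $u,u_n\in S$, functionals $p,p_n$ of norm one, a functional $q\ne0$, and positive numbers $t_n\to0$, $\varepsilon_n\to0$, such that $(u_n)$ does not converge and*

$$\langle p,u\rangle=\langle p_n,u_n\rangle=1,\quad\langle q,u\rangle=0,\quad|\langle q,u_n\rangle|\le\varepsilon_n,\quad\|p_n-p-t_nq\|\le\varepsilon_nt_n.\tag{3.7}$$

PROOF. Given $u\in S$ and a norming functional $p$, let $\Gamma$ be the closed convex cone $\{v\mid\|v\|=\langle p,v\rangle\}$. The point $u$ is flat if and only if it is interior to $\Gamma$. We first find $u$, $p$, $q\neq0$ and a nonconvergent sequence $v_n\in B$ with

$$q\le0\text{ on }\Gamma,\quad\langle q,u\rangle=0,\quad\langle p,v_n\rangle\to1,\quad\langle q,v_n\rangle\to0.\tag{3.8}$$

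Suppose that some $u\in S$ is neither flat nor extreme, say $u\pm e\in S$ with $e\ne0$. Then $u\pm e\in\Gamma$. By Baire's theorem, the algebraic interior of $\Gamma$ equals its interior. So there is $v$ with $u+\lambda v\notin\Gamma$ for all $\lambda>0$. Replace $E$ by the span of $u,e,v$. In this finite-dimensional space, $\Gamma$ has a nonzero supporting functional $q$ at $u$. It vanishes at $u$ and at $e$, and $v_n=u+(-1)^ne$ satisfies (3.8).

Suppose instead that every non-extreme point of $S$ is flat. Then some extreme, non-flat $u$ is the weak limit of a sequence $v_n\in B$ which does not converge in norm. If $\Gamma$ is the ray through $u$, take any $q\ne0$ vanishing at $u$. If not, $\Gamma\cap S$ contains a non-extreme point, so $\Gamma$ has nonempty interior. We then take a nonzero supporting functional $q$ at the boundary point $u$. Again (3.8) holds.

By reflexivity, the subdifferential of the dual norm at $p$ is $\Gamma\cap S$. The maximum of $q$ on this set is $0$, so $\|p+tq\|=1+o(t)$ as $t\downarrow0$. Choose positive $t_n\to0$ with $1-\langle p,v_n\rangle=o(t_n)$, and put $\hat p_n=(p+t_nq)/\|p+t_nq\|$. Then

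$$\|\hat p_n-p-t_nq\|=o(t_n),\qquad\langle\hat p_n,v_n\rangle\ge1-\eta_n^2t_n$$

for some positive $\eta_n\to0$. Thus $\hat p_n$ is an $\eta_n^2t_n$-subgradient of the norm at $v_n$. The theorem of Brøndsted and Rockafellar [3] gives a point $v_n'$ and a subgradient $p_n$ of the norm at $v'_n$ with

$$\|v_n'-v_n\|\le\eta_n,\qquad\|p_n-\hat p_n\|\le\eta_nt_n .$$

For large $n$, put $u_n=v_n'/\|v_n'\|$. Then $\|u_n-v_n\|\to0$, and (3.7) holds for suitable $\varepsilon_n\to0$. ∎

The coincidence set which we now construct resembles a curtain. It hangs from a plane arc, and its lower edge oscillates on the boundary of a convex set.

**THEOREM 3.4.** *Let $E$ be reflexive, and suppose that some point of $S$ is neither flat nor denting. Then some nonempty bounded closed convex set admits no continuous nearest point map. Moreover, there is a nonnegative $f\in\Gamma_0(E)$ with bounded domain for which $C_1(f)$ is not simply connected.*

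PROOF. Both conclusions pass from a closed subspace to $E$, so we may use the data of Lemma 3.3.

*Step 1: the convex set.* Choose $\xi$ with $\langle p,\xi\rangle=0$ and $\langle q,\xi\rangle=1$. Put

$$\kappa_n=\varepsilon_nt_n,\qquad b_n=6\varepsilon_n,\qquad x_n=b_n\xi-3\kappa_nu,\qquad d_n=x_n-u_n,$$

$$D_n=\{d_n+w\mid\langle p_n,w\rangle=0,\ \|w\|\le\kappa_n/2\}.$$

Then $x_n\to0$. Discarding finitely many terms, we assume $\|x_n\|\le1$ and $\langle p_n,u\rangle>0$. From (3.7) we get

$$1-\langle p,u_n\rangle=\langle p_n-p,u_n\rangle\le2\kappa_n,\qquad\langle p_n,x_n\rangle\ge-3\kappa_n+6\kappa_n-\kappa_n=2\kappa_n .$$

It follows that $\sup_{D_n}p<-1$ and $\langle p_n,d_n\rangle\ge-1+2\kappa_n$. Since $\langle p,u_m\rangle\to1$, $\langle q,u_m\rangle\to0$ and $p_n\to p$, we also have

$$\limsup_{m\to\infty}\ \sup_{D_m}p_n\le-1+\kappa_n,\qquad\lim_{n\to\infty}\ \sup_{D_m}p_n<-1 .$$

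We can therefore pass to a subsequence along which $b_n$ decreases and

$$\sup_{D_m}p_n\le-1+\tfrac32\kappa_n\quad\text{for all }m\ne n .$$

At each stage of this extraction, the next index only has to be large enough. As $(u_n)$ is not a Cauchy sequence, we can also keep consecutive $u_n$ at least a fixed positive distance apart. So $(u_n)$ still does not converge.

Let $D$ be the closed convex hull of $\bigcup_n D_n$. It is bounded. Put

$$\psi=\operatorname{dist}(.,D),\qquad\ell_n=\langle p_n,.-d_n\rangle .$$

The function $\ell_n$ vanishes on $D_n$ and is at most $-\kappa_n/2$ on the other $D_m$. Hence

$$\ell_n\le0\text{ on }D,\text{ with equality exactly on }D_n.\tag{3.9}$$

In particular $\psi\ge\ell_n$. Since $\ell_n(x_n)=1=\|x_n-d_n\|$, we have $\psi(x_n)=1$, and all nearest points to $x_n$ lie in $D_n$. But $(x_n)$ converges and $(d_n)$ does not. This proves the first assertion.

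We also note that $\psi(0)=1$, that $\psi\ge1+p$, and that

$$\psi\text{ is Gâteaux differentiable at }x_n,\text{ with derivative }p_n.\tag{3.10}$$

Indeed, let $x^*\in\partial\psi(x_n)$. Then $\|x^*\|\le1$, and $\langle x^*,u_n\rangle\ge1+\langle x^*,w\rangle$ whenever $d_n+w\in D_n$. So $\langle x^*,u_n\rangle=1$ and $x^*$ vanishes on $\ker p_n$. Thus $x^*=p_n$.

*Step 2: the arc.* For $0\le b\le b_1$, let $h(b)$ be the largest $h$ with $\psi(b\xi+hu)\le1$. It exists because $D$ is bounded and $\psi\le1$ on $[0,x_1]$. The function $h$ is concave and upper semicontinuous on $[0,b_1]$, hence continuous.

Put $k(b)=b\xi+h(b)u$, so that $\psi(k(b))=1$. The inequalities $\psi\ge1+p$ and $\psi\ge\ell_n$ give $k(0)=0$ and $k(b_n)=x_n$. Let $K$ be the convex hull of this arc, that is, the compact plane region between the arc and the chord $[0,x_1]$. We have $\psi\le1$ on $K$, and

$$x_n\text{ is the only point of }K\text{ at which }q=b_n\text{ and }\psi=1.\tag{3.11}$$

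For $n=1$ this is clear. By (3.10) and $\langle p_1,x_1\rangle>0$, we have $\psi<1$ somewhere on the chord, and hence on the whole open chord. For $n>1$, the section $K\cap\{q=b_n\}$ is a segment from the open chord to $x_n$. So (3.11) follows by convexity.

*Step 3: the function.* Define

$$f(x)=\min\{s\in[0,1]\mid x\in(1-s)D+sK\},\tag{3.12}$$

with $\min\emptyset=+\infty$. The convex hull of $(D\times\{0\})\cup(K\times\{1\})$ is weakly compact. So the minimum is attained when finite, and $f\in\Gamma_0(E)$. By convexity $\psi\le f$, and $f=0$ on $D$. Hence $f_1=\psi$, and

$$C:=C_1(f)=\{f=\psi\}.$$

Let $d_0$ be a nearest point to $0$ in $D$. The set $C$ contains $D$, the arc $k$, and the segments $[d_0,0]$ and $[d_1,x_1]$.

For $x\in C$ with $s=\psi(x)\in\,]0,1[$, put

$$\Theta(x)=\{\langle q,v\rangle\mid v\in K,\ x\in(1-s)D+sv\}.$$

This is a nonempty compact subinterval of $[0,b_1]$. The multifunction $\Theta$ has a closed graph over its domain, because $K$ is compact and $D$ is closed. We claim that

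$$b_n\in\Theta(x)\quad\text{implies}\quad\|x-x_n+(1-\psi(x))u_n\|\le\kappa_n/2.\tag{3.13}$$

Write $x=(1-s)d+sv$ with $d\in D$, $v\in K$ and $\langle q,v\rangle=b_n$. From $s=\psi(x)\le s\psi(v)$ and (3.11), we get $v=x_n$. The convex function $\psi$ is then affine on $[d,x_n]$. By (3.10), $\langle p_n,x_n-d\rangle=1$, that is, $\ell_n(d)=0$. So $d\in D_n$ by (3.9), which proves (3.13).

*Step 4: the loop.* Suppose that $C$ is simply connected. Then there is a continuous $\Lambda:[0,1]^2\to C$ which maps the top side onto the arc $k$, the bottom side onto $[d_0,d_1]$, the left side onto $[d_0,0]$ and the right side onto $[d_1,x_1]$.

We use the Hex theorem (see [8]) in the following form. If two relatively open sets cover a square, then the first contains a path joining the vertical sides, or the second contains a path joining the horizontal sides. Apply it to

$$\{1/4<\psi\circ\Lambda<3/4\}\quad\text{and}\quad\{\psi\circ\Lambda\ne1/2\}.$$

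The second alternative is impossible, since $\psi\circ\Lambda$ equals $0$ at the bottom and $1$ at the top. We thus obtain a path $\gamma:[0,1]\to C$ with

$$1/4<\psi\circ\gamma<3/4,\qquad0\in\Theta(\gamma(0)),\qquad b_1\in\Theta(\gamma(1)).$$

Let $\tau_n$ be the least $\tau$ with $\max\Theta(\gamma(\tau))\ge b_n$. It exists because the graph of $\Theta$ is closed. We also have $\min\Theta(\gamma(\tau_n))\le b_n$. This is clear if $\tau_n=0$, and follows by a limit from the left otherwise. Hence $b_n\in\Theta(\gamma(\tau_n))$.

The sequence $\tau_n$ is nonincreasing, so $\gamma(\tau_n)$ converges, and $1-\psi(\gamma(\tau_n))$ has a positive limit. By (3.13), $(u_n)$ converges. This is a contradiction. ∎

**THEOREM 3.5.** *For a Banach space $E$, the following are equivalent:*

(i) *$C_r(f)$ is contractible for all $f\in\Gamma_0(E)$ and all $r>\rho(f)$;*

(ii) *$C_1(f)$ is arcwise connected and simply connected for every convex Lipschitz $f$ which is bounded below;*

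(iii) *$E$ is reflexive, and every point of its unit sphere is flat or denting;*

(iv) *every nonempty closed convex subset of $E$ admits a continuous nearest point map.*

PROOF. Theorem 3.2 shows that (iii) implies (i) and (iv). Clearly (i) implies (ii). Condition (ii) forces reflexivity by Theorem 2.1. So does (iv), by James's theorem, since closed hyperplanes then contain nearest points. Theorem 3.4 and Proposition 1.1 now show that each of (ii) and (iv) implies (iii). ∎

**COROLLARY 3.6.** *Property* (i) *holds in every normed plane and in every uniformly convex Banach space. A strictly convex Banach space has it if and only if it is reflexive and weak and norm convergence of sequences agree on its unit sphere. Properties* (i) *and* (ii) *fail for every polyhedral norm on $\mathbf R^n$, $n\ge3$.*

PROOF. In finite dimension, extreme points are denting. In the plane, a non-extreme point of $S$ is interior to an edge, hence flat. In a strictly convex space of dimension at least two, every point of $S$ is extreme and none is flat. This gives the second assertion, which covers uniformly convex spaces. For $n\ge3$, the midpoint of an edge of a polyhedral ball is neither extreme nor flat. ∎

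**EXAMPLE 2.** The curtain can be written down explicitly for the norm $\|(a,b,c)\|=\max(|a|,|b|+|c|)$, which is isometric to the maximum norm of $\mathbf R^3$. Let $D$ and $K$ be the closed convex hulls of the curves

$$d(b)=\big(\tfrac12\sin\tfrac1b,\ b,\ -\tfrac12b^2\big)\quad(0<b\le1),\qquad k(b)=\big(0,\ b,\ 1-\tfrac12b^2\big)\quad(0\le b\le1),$$

and define $f$ by (3.12). On $K$, the distance $\psi$ to $D$ is at most $1$, with equality exactly on the arc $k$.

For $b>0$, the only subgradient of $\psi$ at $k(b)$ is $(0,b,1)$, and it attains its maximum over $D$ only at $d(b)$. The subgradients at $k(0)$ attain their maxima exactly on $J=[-\frac12,\frac12]\times\{(0,0)\}$. Hence

$$C_1(f)=D\ \cup\ \operatorname{conv}(J\cup\{k(0)\})\ \cup\bigcup_{0<b\le1}[d(b),k(b)].$$

This compact set is arcwise connected. On its part where $1/4<\psi<3/4$ and $b>0$, we have $a=\frac12(1-\psi)\sin(1/b)$. So no path with $1/4<\psi<3/4$ joins $b=0$ to $b=1$ in $C_1(f)$. As in Step 4, the set is not simply connected.

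**REMARK.** The graph of $f$ over $C_r(f)$ is the set of weakly minimal points of the epigraph of $f$ for the ordering cone $\{(x,t)\mid t\ge r\|x\|\}$. For $r>\rho(f)$ it is homeomorphic to $C_r(f)$, since $f=f_r$ there. Theorems 2.1 and 3.5 can thus be read as statements about weakly efficient sets. In particular, Example 2 gives a closed convex subset of $\mathbf R^4$ whose weakly efficient set, for a polyhedral cone, is compact and not simply connected.
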